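# The Outcome Test for Noisy Officers: Identifying the Probability of Necessity under Self-Decomposable or Log-Linear Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome tests should tell us how many searches of minority motorists are caused by race. The available bound on this share, the probability of necessity, assumes away pure inframarginality. I show how to measure it when the distribution of risk in each race is unrestricted and beliefs are miscalibrated. I assume that officers are as good as randomly assigned, differ in leniency, and act on a noisy impression of true risk. The noise does not depend on race and is either *self-decomposable* or *log-linear*, two nonparametric classes that between them contain Gaussian, logistic, Laplace and beta noise.

The main result is a comparison principle: for any given noise law in these classes, the curve of hits against search rates determines the risk distribution. If search rates span the unit interval and the noise law is known, a single binary outcome therefore point identifies the probability of necessity. If the law is unknown but has a continuous positive density, the same curves give two-sided bounds. If it is unknown and log-linear, one further negative control related to risk gives officers' cutoffs in closed form on any interval of search rates. A counterexample shows that known noise with a monotone likelihood ratio is not enough.

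## 1 Introduction

Officers do not see risk. They see an imperfect sign of it, form a belief, and decide whether to search. Race may alter the belief or the standard to which it is held. Either way the motorist suffers disparate treatment, and an analyst would like to know how often this happens.

The article on which I build, cited throughout as S, poses this question in a nonparametric causal model. It treats the discovery of contraband as a negative control outcome and bounds the probability of necessity from below. The bound assumes that no White motorist is searched because of race, and that motorists who would be searched regardless of race carry contraband at the same rate in both groups. The second assumption removes pure inframarginality, and the upper bound is always one. S traces these limits to the outcome being binary. It leaves open both point identification and the separation of taste-based from statistical discrimination.

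Variation across officers is the usual remedy for inframarginality, since it reveals the hit rate among marginal searches (Arnold et al., 2018; Hull, 2021). But S shows that this rate equals the officer's threshold only when her beliefs are calibrated. Even then, equal marginal hit rates do not imply equal treatment. With noisy perception, the same evidence signals different risks in different populations, so inframarginality returns at the margin.

I argue that the information needed lies in the whole *hit curve*, which plots hits per stop against searches per stop across officers. Section 2 gives the model, whose main restrictions are as-if random assignment and a race-free noise law from one of two classes. Section 3 shows why marginal hit rates mislead. Section 4 proves that the hit curve can be inverted when the noise law is known. If search rates are dense in the unit interval, this identifies the probability of necessity with neither of the assumptions made in S. Section 5 treats unknown noise and unequal skill, at the price of either bounds or a second negative control. Section 6 discusses earlier work and limitations.

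## 2 Causal Model

A stop involves a motorist of race $R$, with $R=0$ White and $R=1$ minority, circumstances $V$ of any dimension, and an officer $J$ from a countable set. Let $D$ indicate a search and let $Y^*$ indicate that a search would find contraband. The analyst sees $(R,J,D,Y)$, where $Y=DY^*$. Everything is conditional on recorded covariates.

The motorist's *risk* is $\kappa=\Pr(Y^*=1\mid V)$, which lies in a compact interval $\mathcal X\subseteq[0,1]$. Its distribution $P_r$ given $R=r$ may be any distribution on $\mathcal X$. No relation between $P_0$ and $P_1$ is assumed.

I insert an *impression* $Z$ between the circumstances and the belief $B$ in the model of S:

$$
Z\leftarrow f_Z(V,U_Z),\qquad B\leftarrow\beta_J(R,Z),\qquad D\leftarrow\mathbf 1\{B>t_J(R)\},\qquad Y^*\leftarrow f_Y(V,U_Y). \tag{1}
$$

The disturbances $U_Z,U_Y$ are independent of each other and of $(R,V,J)$. Each $\beta_j(r,\cdot)$ is continuous and strictly increasing, and is otherwise unknown. Officers may thus have their own stereotypes and their own tastes, in either direction.

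**Assumption 1 (Comparable officers)** *$J$ is independent of $V$ given $R$. Each officer stops both races, and her search rates $p_j(r)=\Pr(D=1\mid J=j,R=r)$ lie in $(0,1)$.*

**Assumption 2 (Noise)** *One of the following holds.*

*(a) Self-decomposable noise. $Z=\kappa+\varepsilon$, where $\varepsilon=U_Z$ is nondegenerate with mean zero. For every $a>1$, $a\varepsilon$ has the law of $\varepsilon+\xi_a$ for some $\xi_a$ independent of $\varepsilon$.*

*(b) Log-linear noise. $Z=A'(T)$, where $T$ has density $\exp\{\kappa t-A(t)-K(\kappa)\}$ on $\mathbb R$ given $V$. Here $A$ is twice continuously differentiable, $A''>0$, $\mathcal X\subset A'(\mathbb R)$, and $K$ normalizes the density.*

Case (a) is the signal model of Phelps (1972) without normality. Self-decomposable laws are the limits of normalized partial sums of independent, individually negligible errors, which need not be identically distributed (Sato, 1999, §15). They include the Gaussian, logistic, Laplace and centered gamma laws.

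Case (b) describes an officer who picks a graded verdict $t$ by the logit rule (McFadden, 1974), with payoff $tY^*-A(t)$. Because $Y^*$ is binary, her expected payoff is linear in risk. The choice $A(t)=\sigma^2t^2/2$ gives Gaussian noise. The choice $A(t)=n\log(1+e^{t/n})$ gives $Z\sim\mathrm{Beta}(n\kappa,n(1-\kappa))$.

In both cases $E[Z\mid V]=\kappa$. This gives impressions a scale that does not depend on race. It is not calibration, which would require $E[\kappa\mid B,R]=B$. Only the law of the noise is shared across officers, so two officers may rank the same motorists differently.

### 2.1 The estimand

Under (1), officer $j$ searches a motorist perceived as race $r$ when $Z$ exceeds a cutoff. She is *race-blind* if her two cutoffs coincide.

For a risk distribution $P$, let $S_P(c)=\Pr_P(Z>c)$. For $p\in(0,1)$, let $c_P(p)$ be the unique solution of $S_P(c)=p$. I write a subscript $r$ in place of $P_r$, so officer $j$'s cutoffs are $c_r(p_j(r))$.

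**Definition 1 (Hit curve and race-blind curve)** *The hit curve of $P$ is $H_P(p)=E_P[\kappa\mathbf 1\{Z>c_P(p)\}]$. The race-blind curve is $\Psi(p)=S_1(c_0(p))$.*

Each officer reveals one point on each hit curve, since $E[Y\mid J=j,R=r]=H_r(p_j(r))$. The slope $m_r=H_r'$ is the marginal hit rate. The race-blind curve is not observed. It gives the rate at which an officer would search minority motorists if she perceived them as White.

The probability of necessity, for officer $j$ and overall, is

$$
\theta_j=\Big(1-\frac{\Psi(p_j(0))}{p_j(1)}\Big)_+,\qquad
\theta=\Pr(D(0)=0\mid D=1,R=1)=E[\theta_J\mid D=1,R=1]. \tag{2}
$$

The task is to learn $\Psi$ from $H_0$ and $H_1$.

## 3 The Marginal Motorist Revisited

**Example 1** *Let risk be zero or one, with 10% of White and 20% of minority motorists carrying contraband. Let the noise be Gaussian with standard deviation $1/2$.*

*One officer has calibrated beliefs and searches when they exceed $1/2$. Her marginal hit rates are equal, yet her cutoffs are $1.05$ for White motorists and $0.85$ for minority motorists. She searches 16.0% of minority motorists and would search 10.6% if she perceived them as White. Hence $\theta_j\approx0.34$.*

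*A second officer applies the first officer's White cutoff to everyone, so $\theta_j=0$. Her marginal hit rates are $1/2$ and $9/13$. The lower bound of S, whose second assumption fails here, evaluates to about $0.48$.*

The marginal outcome test clears the officer who uses race and flags the one who does not. The example reflects a general relation.

**Proposition 1 (Curvature)** *Under Assumptions 1 and 2(b), $\Psi''(p)$ has the sign of $m_0(p)-m_1(\Psi(p))$. Suppose further that White search rates are dense in an interval and that every officer has equal marginal hit rates. Then either $p_j(1)$ is an affine function of $p_j(0)$ on that interval, or some officer is not race-blind.*

**Proof.** See Appendix A.2. ∎

Whenever the racial composition of marginal searches changes with leniency, passing the marginal outcome test is evidence of disparate treatment.

## 4 A Binary Outcome Is Enough

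In this section the noise law is known. The analyst still observes neither impressions nor cutoffs. She knows the average risk at each *rank* of $Z$, and must recover the value of $Z$ at that rank.

Define the integrated cutoff curve

$$
\Gamma_P(p)=\int_0^p c_P(u)\,du=E_P[Z\mathbf 1\{Z>c_P(p)\}].
$$

Thus $H_P$ totals the true risk of those searched, and $\Gamma_P$ totals their perceived risk. Both extend continuously to $[0,1]$.

**Theorem 1 (Comparison principle)** *Fix a noise law satisfying Assumption 2. For all risk distributions $P$ and $Q$ on $\mathcal X$,*

$$
\max_{p\in[0,1]}\{\Gamma_P(p)-\Gamma_Q(p)\}\ \le\ \max_{p\in[0,1]}\{H_P(p)-H_Q(p)\}. \tag{3}
$$

*In particular, $H_P=H_Q$ implies $P=Q$.*

**Proof.** See Appendix A.3. ∎

For intuition in the additive case, take the search rate at which the gap in perceived risk is largest. Magnifying the noise is the same as adding independent noise, and this cannot enlarge the largest gap. Hence noise makes no positive contribution to the gap at that point. True risk must account for all of it, and true risk is visible in hits.

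**Theorem 2 (Point identification)** *Suppose Assumptions 1 and 2 hold, the noise law is known, and each race's search rates are dense in $(0,1)$. Then $P_0$, $P_1$, every cutoff, every $\theta_j$ and $\theta$ are identified from the law of $(R,J,D,Y)$. For Gaussian noise it suffices that each race's set of search rates has an accumulation point in $(0,1)$.*

**Proof.** See Appendix A.4. ∎

Recovering $P_r$ requires deconvolution, which can be very unstable. Recovering the race-blind curve does not, because (3) holds with constant one.

**Proposition 2 (Finitely many officers)** *Suppose Assumptions 1 and 2 hold, with known noise whose density given $V$ is at most $\Lambda$. Each of $N$ officers makes at least $n$ independent stops of each race. For each $r$, every $p\in[0,1]$ is within $\Delta$ of some $p_j(r)$. For $\alpha\in(0,1)$, put*

$$
\eta=\sqrt{\log(8N/\alpha)/(2n)},\qquad d=\sqrt{2\Lambda(4\eta+\Delta)}.
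$$

*Say that $(Q_0,Q_1)$ fits if the graph of each $H_{Q_r}$ passes within $\eta$, in both coordinates, of every officer's sample point for race $r$. With probability at least $1-\alpha$, the truth fits and the race-blind curve $\Psi_Q$ of every fitting pair satisfies*

$$
\Psi_Q(p-d)-d\ \le\ \Psi(p)\ \le\ \Psi_Q(p+d)+d\qquad\text{for all }p\in(0,1).
$$

*Here $\Psi_Q=0$ on $(-\infty,0]$ and $\Psi_Q=1$ on $[1,\infty)$.*

**Proof.** See Appendix A.5. ∎

One might hope that any known, well-ordered noise law would do. This is false.

**Proposition 3 (A monotone likelihood ratio is not enough)** *There is a law for $Z$ given $\kappa$ with a strictly monotone likelihood ratio and $E[Z\mid\kappa]=\kappa$ under which $\theta$ is not identified. Even with this law known, Assumption 1 in force and search rates dense in $(0,1)$, the same data can arise with $\theta=0$ and with $\theta>0$.*

**Proof.** See Appendix A.6. ∎

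### 4.1 Separating the two kinds of discrimination

S defines taste-based discrimination by $D(1,B(1))-D(0,B(1))$ and statistical discrimination by $D(1,B(1))-D(1,B(0))$. With unrestricted beliefs these cannot be separated, since any pair of cutoffs can be produced by thresholds alone or by beliefs alone (compare Bohren et al., 2025). S points out a second obstacle: even with calibrated beliefs, statistical discrimination can be mistaken for confounding. Theorem 2 removes that obstacle.

**Proposition 4 (Direct and indirect effects)** *Take the conditions of Theorem 2. Suppose $Z$ has the same support in both races, on which $\mu_r(z)=E[\kappa\mid Z=z,R=r]$ is continuous and strictly increasing. Suppose $\beta_j(r,z)=\chi_j(\mu_r(z))$, where the unknown continuous, strictly increasing distortion $\chi_j$ does not depend on race. Then the joint distribution of taste-based and statistical discrimination is identified for every officer and race.*

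**Proof.** The officer's threshold is $t_j(r)=\chi_j(\mu_r(c_r(p_j(r))))$. Therefore

$$
D(r,B(r'))=\mathbf 1\{\mu_{r'}(Z)>\mu_r(c_r(p_j(r)))\}.
$$

Theorem 2 identifies both $\mu_r$, both cutoffs and the law of $Z$ in each race. ∎

## 5 When the Noise Is Unknown

### 5.1 Bounds from the binary outcome alone

Collect the pairs of search rates at which the minority marginal hit rate is the higher, and those at which it is the lower:

$$
\begin{aligned}
\mathcal U&=\{(p,q)\in(0,1)^2:m_1(q)\ge m_0(p)\}\cup\{(0,0),(1,1)\},\\
\mathcal L&=\{(p,q)\in(0,1)^2:m_1(q)\le m_0(p)\}\cup\{(0,0),(1,1)\}.
\end{aligned}
$$

Let $\overline\Psi$ be the infimum of all lines lying on or above $\mathcal U$. Let $\underline\Psi$ be the supremum of all lines lying on or below $\mathcal L$. Both depend only on the hit curves.

**Theorem 3 (Two-sided bounds)** *Suppose Assumptions 1 and 2 hold with unknown noise. In case (a), suppose $\varepsilon$ has a continuous positive density on $\mathbb R$.*

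*(i) We have $\underline\Psi\le\Psi\le\overline\Psi$. If each race's search rates are dense in $(0,1)$, substituting $\overline\Psi$ and $\underline\Psi$ in (2) gives identified lower and upper bounds on each $\theta_j$ and on $\theta$.*

*(ii) In case (b), suppose some officer with search rates $(\bar p,\bar q)$ is known not to discriminate against White motorists. Then $\Psi\le\overline\Psi$ on $[0,\bar p]$ when $\mathcal U$ is formed from $(0,\bar p)\times(0,\bar q)$ alone, with $(\bar p,\bar q)$ replacing $(1,1)$.*

**Proof.** See Appendix A.7. ∎

Suppose the marginal hit rates are strictly decreasing with a common range. The officers who pass the marginal outcome test then lie on the curve $b=m_1^{-1}\circ m_0$. If $b$ is convex or concave, which can be checked, part (i) becomes

$$
\min\{p,b(p)\}\le\Psi(p)\le\max\{p,b(p)\}.
$$

Equal treatment then lies between equal search rates and equal marginal hit rates, whatever the noise.

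### 5.2 A second negative control

Let $W$ be a bounded variable recorded at least whenever a search occurs. It might be a second finding of the search, or a record unavailable to the officer. It may be binary, and its law given $V$ may depend on race.

**Assumption 3 (Second negative control)** *$W$ is independent of $(Z,Y^*,J)$ given $(R,V)$. For each $r$, $E[W\mid\kappa,R=r]$ is not almost surely constant.*

Within race $r$, plot $E[DW\mid J]$ and $E[YW\mid J]$ against the search rate. Let $w_r(p)$ be the slope of the first curve. Let $\gamma_r(p)$ be the slope of the second minus $m_r(p)w_r(p)$. Thus $\gamma_r$ is the covariance of the two negative controls among marginal searches.

**Theorem 4 (A closed form for the cutoff)** *Suppose Assumptions 1, 2(b) and 3 hold, with $A$ unknown. Suppose race-$r$ search rates are dense in an open interval $I_r\subseteq(0,1)$, however short. Then $w_r'$ has only isolated zeros, and away from them*

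$$
c_r(p)=m_r(p)-\frac{d}{dp}\left\{\frac{\gamma_r(p)}{w_r'(p)}\right\}. \tag{4}
$$

*Hence $c_r$ is identified on $I_r$. So is $\theta_j$, for every officer with $p_j(0)\in I_0$ and $c_0(p_j(0))\in c_1(I_1)$.*

**Proof.** See Appendix A.8. ∎

The first term in (4) is the statistic of the marginal outcome test, and the second is an exact correction for noise. The formula needs no completeness condition and no very lenient officer. The overlap condition on cutoffs can be checked from (4) itself.

### 5.3 Officers of unequal skill

Precision may vary across officers and, as in Aigner and Cain (1977), with the motorist's race. Replace the impression in (1) by $Z=\kappa+\sigma_J(R)\varepsilon$, with unknown scales $\sigma_j(r)>0$.

**Proposition 5 (Unknown precision)** *Suppose Assumption 1 holds, $\varepsilon$ has a known law with support $\mathbb R$ satisfying Assumption 2(a), and neither $P_r$ is a point mass. For each race, suppose the smallest scale is attained by officers whose search rates are dense in $(0,1)$. These officers need not be known. Suppose each search also reveals a binary $Y'$ with $\Pr(Y'=1\mid R,V)=\kappa$, independent of $(Y^*,\varepsilon,J)$ given $(R,V)$. Then both risk distributions, all scales, all cutoffs and $\theta$ are identified.*

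**Proof.** See Appendix A.9. ∎

## 6 Discussion

### 6.1 Related Work

The causal model, the estimand and the two path-specific effects come from S. Its bound needs neither variation across officers nor a noise model, so our assumptions are not nested. In exchange for those two requirements, I allow arbitrary risk distributions and bias in either direction.

Marginal outcome tests recover or bound $m_r$ (Arnold et al., 2018; Hull, 2021; Marx, 2022), and Canay et al. (2024) study when comparing these rates is valid. Accurate statistical discrimination belongs to the null hypothesis of such tests, whereas $\theta$ counts it.

Simoiu et al. (2017) model risk with beta distributions. Arnold et al. (2022) and Chan et al. (2022) estimate parametric normal signal models with variation in skill. The results here need no parametric form for risk.

Gaebler and Goel (2025) show that agreement between benchmark and outcome tests signs a difference in thresholds when risk distributions are ordered by likelihood ratio. Theorem 3 has a similar form, but it needs no ordering and bounds a causal quantity.

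Under Gaussian noise, Tweedie's formula shows that the posterior mean, given *as a function of the signal*, determines the prior (Efron, 2011; Dytso et al., 2021). In Theorem 1 the signal is unobserved, and the posterior mean is known only as a function of its rank. For Gaussian noise, Tweedie's formula is also the first-order condition for one step of the variational scheme of Jordan et al. (1998), which offers another route to uniqueness in that case. I know of no earlier statement of (3) or of Theorem 3.

The covariance identity behind Theorem 4 is standard for exponential families, and Dytso et al. (2021) develop its Gaussian form. The single-crossing step in Proposition 5 is due to Lagziel and Lehrer (2022) and was extended by Lu and Smits (2026).

### 6.2 Limitations and Future Work

The main substantive restriction is that errors of perception are noise around true risk. If officers systematically overreact to a non-racial cue that is correlated with race, these methods may report the result as disparate treatment.

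Search rates spanning the unit interval are implausible in traffic enforcement. The Gaussian extension in Theorem 2 rests on analytic continuation, for which I claim no stability. Theorems 3(ii) and 4 are the results suited to low search rates, but (4) involves third derivatives of observed curves and I supply no estimator for it.

Finally, I do not claim that the bounds in Theorem 3 are sharp, or that Assumption 2 is the weakest condition for (3).

## 7 Conclusion

When officers perceive risk with noise, a marginal hit rate mixes their standards with the composition of the population they police. Under self-decomposable or log-linear noise, with comparable officers spanning a sufficient range of leniency, hit curves can separate the two. They bound the probability of necessity when the noise is unknown and identify it when the noise is known. Under log-linear noise, a second negative control can replace that knowledge.

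## A Proofs

### A.1 Preliminaries

*Case (a).* A nondegenerate self-decomposable law is infinitely divisible, so its characteristic function has no zeros and its support is unbounded. It is also absolutely continuous and unimodal (Sato, 1999, §§7, 15, 24, 27, 53). Its density is therefore positive on the interior of a line or half-line and zero outside it. The same is then true of $Z$, so $c_P$ is well defined and continuous.

*Case (b).* Let $k(t\mid x)=\exp\{xt-A(t)-K(x)\}$. Since $\mathcal X$ is a compact subset of the open interval $A'(\mathbb R)$, both $K$ and $k$ are bounded for $x\in\mathcal X$, and $k$ decays exponentially in $|t|$. From $\partial_tk=(x-A')k$,

$$
\int_t^\infty\{A'(u)-x\}k(u\mid x)\,du=k(t\mid x).
$$

Letting $t\to-\infty$ gives $E[Z\mid V]=\kappa$.

Put $L_P(t)=\int e^{xt-K(x)}\,dP(x)$. The density of $T$ is $f_P=e^{-A}L_P$, which is positive and continuously differentiable. Let $\tau_P(p)$ be the upper $p$-quantile of $T$. Then

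$$
c_P=A'(\tau_P),\qquad \tau_P'=-\frac1{f_P(\tau_P)},\qquad m_P=\frac{L_P'}{L_P}(\tau_P),\qquad \Gamma_P-H_P=f_P(\tau_P). \tag{5}
$$

*Both cases.* Let $G_P(c)=E_P(Z-c)_+$. For any event $F$ of probability $p$, we have $E_P[Z\mathbf 1_F]\le G_P(c)+cp$, with equality if $F=\{Z>c\}$. Hence, for $p\in(0,1)$ and $c\in\mathbb R$,

$$
\Gamma_P(p)=\max_{\Pr(F)=p}E_P[Z\mathbf 1_F]=\min_{c'}\{G_P(c')+c'p\},\qquad G_P(c)=\max_{u\in[0,1]}\{\Gamma_P(u)-cu\}. \tag{6}
$$

It follows that, for any constant $\delta$,

$$
\Gamma_P\le\Gamma_Q+\delta\ \text{everywhere}\iff G_P\le G_Q+\delta\ \text{everywhere}. \tag{7}
$$

Every hit curve is nondecreasing and 1-Lipschitz, because $0\le\kappa\le1$.

### A.2 Proof of Proposition 1

We have $\Psi(p)=\int_{\tau_0(p)}^\infty f_1$. By (5), $\Psi'(p)=(L_1/L_0)(\tau_0(p))>0$. Differentiate its logarithm and use $\tau_1(\Psi(p))=\tau_0(p)$ to get

$$
\frac{\Psi''(p)}{\Psi'(p)}=\frac{m_0(p)-m_1(\Psi(p))}{f_0(\tau_0(p))}.
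$$

If every officer is race-blind, then $p_j(1)=\Psi(p_j(0))$. Equal marginal hit rates make the continuous right side vanish on a dense subset of the interval, so $\Psi$ is affine there. ∎

### A.3 Proof of Theorem 1

Write $e_P=\Gamma_P-H_P$. Let $\delta$ be the left side of (3), attained at $p$. It suffices to show that $e_P(p)\le e_Q(p)$, for then

$$
H_P(p)-H_Q(p)=\delta-\{e_P(p)-e_Q(p)\}\ge\delta.
$$

Both $e_P$ and $e_Q$ vanish at $0$ and $1$, so assume $0<p<1$.

*Case (a).* For $a>1$, let a superscript $a$ denote quantities computed from $\kappa+a\varepsilon$. By (7), $G_P\le G_Q+\delta$. Self-decomposability gives $G_P^a(c)=E[G_P(c-\xi_a)]$, and likewise for $Q$. Hence $G_P^a\le G_Q^a+\delta$, and by (7) again,

$$
\Gamma_P^a(p)-\Gamma_Q^a(p)\le\delta. \tag{8}
$$

Here $e_P(p)=E_P[\varepsilon\mathbf 1\{Z>c_P(p)\}]$. Using the event $\{Z>c_P(p)\}$ in the first maximum in (6) gives

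$$
\Gamma_P^a(p)\ge\Gamma_P(p)+(a-1)e_P(p).
$$

Using $c=c_Q(p)$ in the minimum gives

$$
\Gamma_Q^a(p)\le E_Q(\kappa+a\varepsilon-c)_++cp=\Gamma_Q(p)+(a-1)e_Q(p)+o(a-1).
$$

The expansion holds by dominated convergence, because $E|\varepsilon|<\infty$ and $Z$ has no atoms. Substituting both bounds in (8) yields $(a-1)\{e_P(p)-e_Q(p)\}\le o(a-1)$. Divide by $a-1$ and let $a\downarrow1$.

*Case (b).* By (5), $\Gamma_P-\Gamma_Q$ is twice continuously differentiable on $(0,1)$. The first-order condition gives $\tau_P(p)=\tau_Q(p)=:\tau$. The second-order condition gives

$$
A''(\tau)\left\{\frac1{f_Q(\tau)}-\frac1{f_P(\tau)}\right\}\le0.
$$

Thus $e_P(p)=f_P(\tau)\le f_Q(\tau)=e_Q(p)$.

*Uniqueness.* If $H_P=H_Q$, applying (3) in both directions gives $\Gamma_P=\Gamma_Q$. So $Z$ has the same law under $P$ and $Q$. In case (a), dividing by the characteristic function of $\varepsilon$ gives $P=Q$. In case (b), $L_P=L_Q$, and uniqueness of Laplace transforms gives $e^{-K}dP=e^{-K}dQ$. ∎

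### A.4 Proof of Theorem 2

The data give the continuous function $H_r$ on a dense set, hence everywhere. Theorem 1 identifies $P_r$. This determines $c_r$, $\Psi$ and both quantities in (2).

Under Gaussian noise, $S_P(c)$ and $E_P[\kappa\mathbf 1\{Z>c\}]$ are real analytic in $c$, and $S_P'<0$. So $H_P$ is real analytic on $(0,1)$. It is therefore determined by its values on any set with an accumulation point there. ∎

### A.5 Proof of Proposition 2

By Hoeffding's inequality and a union bound, all $4N$ sample proportions are within $\eta$ of their means with probability at least $1-\alpha$. On this event the truth fits, and every fitting pair satisfies $|H_{Q_r}-H_{P_r}|\le4\eta$ at each $p_j(r)$.

Both curves have slopes in $[0,1]$, so their difference is 1-Lipschitz and is at most $4\eta+\Delta$ in absolute value everywhere. By (3) and (7), $h=G_{Q_r}-G_{P_r}$ obeys the same bound.

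The derivative $h'=S_{P_r}-S_{Q_r}$ is $\Lambda$-Lipschitz. If $|h'(c)|=u$, then $h$ changes by at least $u^2/\Lambda$ over $[c-u/\Lambda,c+u/\Lambda]$. Hence $u\le d$.

Take $c=c_{P_0}(p)$, so that $S_{Q_0}(c)\le p+d$. If $p+d<1$, then $c\ge c_{Q_0}(p+d)$, and

$$
\Psi(p)=S_{P_1}(c)\le S_{Q_1}(c)+d\le\Psi_Q(p+d)+d.
$$

If $p+d\ge1$ the bound is trivial. The lower bound is symmetric. ∎

### A.6 Proof of Proposition 3

For $x\in[0,1]$ and $z\in I=[-3/2,5/2]$, let

$$
k_0(z\mid x)=\tfrac14\left\{1+\tfrac34(x-\tfrac12)(z-\tfrac12)\right\}.
$$

This is a positive density with mean $x$. For $x'>x$, the ratio $k_0(z\mid x')/k_0(z\mid x)$ has a positive derivative throughout $I$.

Let $P$ put masses $1/3$ and $2/3$ on $0$ and $3/4$. Let $Q$ put masses $2/3$ and $1/3$ on $1/4$ and $1$. Both have mean $1/2$ and second moment $3/8$. Since $k_0$ is affine in $x$, they give the same law of $Z$ and the same hit curve under $k_0$.

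Choose a smooth $u\not\equiv0$, compactly supported in the interior of $I$, with $\int u=\int zu=0$. For small $s>0$, $\phi(z)=z+su(z)$ is an increasing diffeomorphism of $I$. Define a new law $k$ as follows.

- At $x\in\{0,3/4\}$, put $k=k_0$.
- At $x\in\{1/4,1\}$, let $k(\cdot\mid x)$ be the density of $\phi(Z)$ for $Z\sim k_0(\cdot\mid x)$.
- Between these four points, interpolate linearly in $x$.

The mean is still $x$, because $k_0$ is affine in $z$. As $s\to0$, the four densities converge to those of $k_0$ in $C^1(I)$. Their consecutive ratios therefore remain strictly increasing for small $s$, and linear interpolation preserves the strictly monotone likelihood ratio. An increasing transformation leaves ranks unchanged, so under $k$ we have $H_Q=H_P$ and $c_Q=\phi\circ c_P$.

Let White risk follow $P$, with White cutoffs $c_j$ dense in the interior of $I$. In one world, minority risk follows $P$ and minority cutoffs are $c_j$, so $\theta=0$. In another, it follows $Q$ and the cutoffs are $\phi(c_j)$. The observed laws agree. Since $u<0$ on an open set, some officer has $\phi(c_j)<c_j$, so $\theta>0$ in the second world. ∎

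### A.7 Proof of Theorem 3

Under the stated conditions $\Psi$ is continuous on $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=1$. Also $m_r(p)=E[\kappa\mid Z=c_r(p),R=r]$ is continuous on $(0,1)$.

Let $\ell$ be a line of slope $\omega$ lying on or above $\mathcal U$. Suppose $\Psi-\ell$ has a positive maximum, necessarily at an interior point $p$. I show that $m_1(\Psi(p))\ge m_0(p)$. This puts $(p,\Psi(p))$ in $\mathcal U$, which is a contradiction.

In case (b), $\Psi''(p)\le0$, and Proposition 1 gives the claim.

In case (a), let $g$ be the density of $\varepsilon$, and let $f_r$ now denote the density of $Z$ in race $r$. The point $c=c_0(p)$ maximizes $h=S_1-\omega S_0$ over $\mathbb R$, so $f_1(c)=\omega f_0(c)$. Let $h^a$ be the same function under noise $a\varepsilon$. For $a>1$,

$$
h^a(c)=E[h(c-\xi_a)]\le h(c).
$$

Since $g$ is continuous and $\mathcal X$ is compact,

$$
\partial_aS_r^a(c)\big|_{a=1}=\int(c-x)g(c-x)\,dP_r(x)=\{c-m_r(S_r(c))\}f_r(c).
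$$

Therefore $0\ge\partial_ah^a(c)|_{a=1}=f_1(c)\{m_0(p)-m_1(\Psi(p))\}$. As $f_1(c)>0$, the claim follows.

So $\Psi\le\overline\Psi$. The same argument at a negative minimum gives $\Psi\ge\underline\Psi$. Both quantities in (2) are nonincreasing in $\Psi$, which proves (i).

For (ii), the hypothesis gives $\Psi(\bar p)\le\bar q$. A positive maximum of $\Psi-\ell$ on $[0,\bar p]$ is then attained at an interior point $p$ with $\Psi(p)<\bar q$. The argument for case (b) used only a local maximum, so it applies unchanged. ∎

### A.8 Proof of Theorem 4

Fix a race and drop its subscript. For $U\in\{1,Y^*,W,Y^*W\}$, put $L_U(t)=E[Ue^{\kappa t-K(\kappa)}]$. Conditional independence gives $E[U\mid T=t]=L_U(t)/L_1(t)$.

By Assumptions 1 and 3, $E[DU\mid J=j]=E[U\mathbf 1\{T>\tau(p_j)\}]$. As a function of the search rate, this is identified on $I_r$ and has slope $E[U\mid T=\tau(p)]$. Hence $m$, $w$ and $\gamma$ are identified on $I_r$.

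Since $E[Y^*\mid V,W]=\kappa$, we have $L_1'=L_{Y^*}$ and $L_W'=L_{Y^*W}$. Thus

$$
\frac d{dt}E[W\mid T=t]=\operatorname{Cov}(Y^*,W\mid T=t).
$$

This function is real analytic in $t$. If it vanished identically, $L_W$ would be a constant multiple of $L_1$. Uniqueness of Laplace transforms would then make $E[W\mid\kappa]$ constant, contrary to Assumption 3. Its zeros are therefore isolated.

By (5), $w'(p)=-\gamma(p)/f(\tau(p))$. Away from the zeros, $\gamma/w'=-f\circ\tau$, and

$$
\Big(\frac\gamma{w'}\Big)'=\frac{f'}{f}(\tau)=\frac{L_1'}{L_1}(\tau)-A'(\tau)=m-c.
$$

This is (4), and continuity of $c$ covers the remaining points. Finally, $\Psi(p_j(0))$ is the unique $q\in I_1$ with $c_1(q)=c_0(p_j(0))$. ∎

### A.9 Proof of Proposition 5

Fix a race, and let a superscript $\sigma$ denote noise $\sigma\varepsilon$.

*Step 1: more noise means fewer hits.* Let $\sigma<\sigma'$, and let the cutoffs $c,c'$ give the same search rate $p\in(0,1)$. The search probabilities at risk $x$ are

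$$
\pi(x)=\Pr\{\varepsilon>(c-x)/\sigma\},\qquad \tilde\pi(x)=\Pr\{\varepsilon>(c'-x)/\sigma'\}.
$$

Because $\varepsilon$ has full support, $\pi-\tilde\pi$ has exactly the sign of $x-x_0$ for some $x_0$. It integrates to zero under $P$. So for nondegenerate $P$,

$$
H_P^\sigma(p)-H_P^{\sigma'}(p)=\int(x-x_0)(\pi-\tilde\pi)\,dP>0.
$$

*Step 2: what the data reveal.* By Step 1, the hit curve at the smallest scale is the least continuous function lying on or above every officer's point. It is therefore identified, and its value at one is $E\kappa$. Also, $E[YY'\mid J=j]\to E\kappa^2$ as $p_j\to1$.

*Step 3: uniqueness.* Suppose $(P,\sigma)$ and $(Q,\sigma')$, with $\sigma\le\sigma'$, both give this curve and these two moments. Step 1 gives $H_P^\sigma=H_Q^{\sigma'}\le H_Q^\sigma$. Theorem 1 and (7) then give $G_P^\sigma\le G_Q^\sigma$.

Now $(G_Q^\sigma-G_P^\sigma)(c)=E[h(c-\sigma\varepsilon)]$, where $h(c)=\int(x-c)_+\,d(Q-P)(x)$. Since the means agree, $h$ vanishes outside $[0,1]$. By Fubini's theorem,

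$$
\int_{\mathbb R}(G_Q^\sigma-G_P^\sigma)=\int_0^1h=\tfrac12\int x^2\,d(Q-P)=0.
$$

The integrand on the left is continuous and nonnegative, so it vanishes. Thus $\kappa+\sigma\varepsilon$ has the same law under $P$ and $Q$, which gives $P=Q$. Step 1 then gives $\sigma=\sigma'$.

*Step 4: individual officers.* With $P_r$ known, Step 1 identifies each $\sigma_j(r)$ from the officer's search rate and hits. Her search rate then identifies her cutoff. Both $D(0)$ and $D(1)$ are now known functions of $(J,\kappa,\varepsilon)$, whose law given $R=1$ is identified. ∎

## References

S. The source article, which develops a nonparametric causal framework for the outcome test, treats outcomes as negative controls, and studies searches by the Washington State Patrol.

Aigner, D. and Cain, G. (1977). Statistical theories of discrimination in labor markets. *Industrial and Labor Relations Review* 30.

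Arnold, D., Dobbie, W. and Hull, P. (2022). Measuring racial discrimination in bail decisions. *American Economic Review* 112.

Arnold, D., Dobbie, W. and Yang, C. (2018). Racial bias in bail decisions. *Quarterly Journal of Economics* 133.

Bohren, J. A., Haggag, K., Imas, A. and Pope, D. (2025). Inaccurate statistical discrimination: an identification problem. *Review of Economics and Statistics* 107.

Canay, I., Mogstad, M. and Mountjoy, J. (2024). On the use of outcome tests for detecting bias in decision making. *Review of Economic Studies* 91.

Chan, D., Gentzkow, M. and Yu, C. (2022). Selection with variation in diagnostic skill: evidence from radiologists. *Quarterly Journal of Economics* 137.

Dytso, A., Poor, H. V. and Shamai, S. (2021). A general derivative identity for the conditional mean estimator in Gaussian noise and some applications. arXiv:2104.01883.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106.

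Gaebler, J. and Goel, S. (2025). A simple, statistically robust test of discrimination. *Proceedings of the National Academy of Sciences* 122.

Hull, P. (2021). What marginal outcome tests can tell us about racially biased decision-making. NBER working paper.

Jordan, R., Kinderlehrer, D. and Otto, F. (1998). The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis* 29.

Lagziel, D. and Lehrer, E. (2022). Screening dominance: a comparison of noisy signals. *American Economic Journal: Microeconomics* 14.

Lu, Y. and Smits, J. (2026). Decision noise in threshold selection. arXiv:2610.11089.

Marx, P. (2022). An absolute test of racial prejudice. *Journal of Law, Economics, and Organization* 38.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*. Academic Press.

Phelps, E. (1972). The statistical theory of racism and sexism. *American Economic Review* 62.

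Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Simoiu, C., Corbett-Davies, S. and Goel, S. (2017). The problem of infra-marginality in outcome tests for discrimination. *Annals of Applied Statistics* 11.
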